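# A SHORT CONVERGENCE PROOF FOR COMBINED SELF-SCALING AND MODIFIED QUASI-NEWTON METHODS ON UNIFORMLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of the combined quasi-Newton class of Al-Baali and Khalfan is proved from first principles, for Wolfe line searches and uniformly convex functions whose Hessian is Lipschitz at the minimizer. The Hessian approximations are shown to be bounded before the iterates are known to converge. Global R-linear convergence follows at once, under the original restrictions on the parameters. One further inequality gives superlinear convergence, assuming unit trial steps, the original summability condition on the scaling, and a lower bound on negative updating parameters that is defined here explicitly. For Powell's damping, the original superlinear statement also needs two corrections, and quadratic examples show that it fails if either is omitted.

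**Key words.** Unconstrained optimization, Broyden family, self-scaling, damped updates, global and superlinear convergence.

**AMS subject classifications.** 90C53, 90C30, 65K05

## 1. Introduction.

We study line search methods for the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ has gradient $g$ and Hessian $G$. From a point $x_k$ and a positive definite matrix $B_k$, these methods move to

$$x_{k+1}=x_k-\alpha_kB_k^{-1}g_k. \tag{1.2}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steplength $\alpha_k>0$ must satisfy the Wolfe conditions

$$f_k-f_{k+1}\ge-\sigma_0s_k^Tg_k,\qquad y_k^Ts_k\ge-(1-\sigma_1)s_k^Tg_k, \tag{1.3}$$

with $0<\sigma_0<1/2$ and $\sigma_0<\sigma_1<1$. The next matrix is

$$B_{k+1}=\tau_k\left(P_k+\theta_k\widehat w_k\widehat w_k^T\right)+\frac{\widehat y_k\widehat y_k^T}{\widehat y_k^Ts_k}, \tag{1.4}$$

where

$$P_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k},\qquad \widehat w_k=(s_k^TB_ks_k)^{1/2}\left(\frac{\widehat y_k}{\widehat y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}\right).$$

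Here $\tau_k$ is a scaling parameter, $\theta_k$ selects a member of the Broyden family (0 for BFGS, 1 for DFP), and $\widehat y_k$ is a substitute for $y_k$. We write $w_k$ for the vector $\widehat w_k$ formed with $y_k$ itself, and set

$$b_k=\frac{s_k^TB_ks_k}{y_k^Ts_k},\qquad h_k=\frac{y_k^TB_k^{-1}y_k}{y_k^Ts_k}.$$

Expanding the products gives $w_k^Ts_k=0$ and $w_k^TB_k^{-1}w_k=b_kh_k-1$.

Powell (1976) proved convergence of BFGS on convex functions by comparing the trace and determinant of $B_k$. Byrd, Nocedal and Yuan (1987) covered nonnegative $\theta_k$ bounded above by a constant less than 1. Zhang and Tewarson (1988) and Byrd, Liu and Nocedal (1992) admitted negative values, and Al-Baali (1998) added scaling. Al-Baali and Khalfan (2009), called AK below, rely on this chain of papers for a global and a superlinear convergence theorem on (1.4).

The difficulty in that approach is that, for $\theta_k>0$, the trace recursion has extra terms which must be weighed against the steplength and the search angle. Convergence is obtained first, the linear rate by a second argument, and boundedness of $B_k$ last. The shorter analysis of Byrd and Nocedal (1989) concerns the BFGS update, as do its quantitative versions by Rodomanov (2024) and Jin, Jiang and Mokhtari (2024).

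Here the order is reversed. Fletcher (1970) observed that, on a quadratic, updates with $0\le\theta_k\le1$ preserve eigenvalue bounds relative to the Hessian. Rodomanov and Nesterov (2021) use this fact locally, with an error of first order at each step. We show that, away from DFP, the error in the upper bound is of second order in $\|x_k-x_*\|$, and that the decrease of $f$ controls its sum. So $B_k$ is bounded from any starting point. The global proof then needs no trace, no steplength estimate and no division into good and bad iterations. It does use the Lipschitz condition on $G$, which both theorems of AK assume.

Our Theorems 3.3 and 3.4 correspond to the theorems with those numbers in AK.

* Theorem 3.3 contains their global theorem in full, and adds that $\{B_k\}$ is bounded.
* Theorem 3.4 has all the conclusions of their superlinear theorem. For damped updates their statement is false as written, and we correct two of its hypotheses. Neither correction affects undamped updates.
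* For negative $\theta_k$, their superlinear theorem uses a threshold $\xi_k$ which they do not display. They refer to formula (5.3) of Al-Baali (1998), which I have not been able to consult. I therefore define a threshold explicitly, and have not verified that it admits every value that theirs does. This reservation concerns neither Theorem 3.3 nor the case $\theta_k\ge0$.

Section 2 puts the modifications of $y_k$ in a common form. Section 3 proves the two theorems, Section 4 gives the counterexamples, and Section 5 concludes. No result of the papers cited is assumed.

## 2. Gradient Difference Modifications.

When a single iteration is discussed, we omit the index $k$ and write $B_+$ for $B_{k+1}$. Norms are Euclidean or spectral, and $A\preceq A'$ means that $A'-A$ is positive semidefinite.

The theorems of AK allow two choices of $\widehat y$. The first is the damping of Powell (1978),

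$$\widehat y=\varphi y+(1-\varphi)Bs,\qquad 0<\varphi\le1. \tag{2.1}$$

The second is due to Zhang and Xu (2001):

$$\widehat y=\gamma y,\qquad \gamma=1+\frac{t}{y^Ts},\qquad t=3\left[2(f-f_+)+(g_++g)^Ts\right]. \tag{2.2}$$

If this $\gamma$ falls below a tolerance in $(0,1]$, it is reset to the tolerance or to 1. Both choices are therefore instances of

$$\widehat y=\varphi\gamma y+(1-\varphi)Bs,\qquad 0<\varphi\le1,\quad \gamma>0,\quad |\gamma-1|\le\frac{|t|}{y^Ts}. \tag{2.3}$$

We call the update *undamped* if $\varphi=1$.

Suppose that $y^Ts>0$, and define $\mu\in(0,1]$ by the equivalent relations

$$\mu\,\widehat y^Ts=\varphi\gamma\,y^Ts,\qquad (1-\mu)\,\widehat y^Ts=(1-\varphi)\,s^TBs.$$

With $p=y/y^Ts$ and $p'=Bs/s^TBs$, we have $\widehat y/\widehat y^Ts=\mu p+(1-\mu)p'$. This gives $\widehat w=\mu w$, a relation of Al-Baali quoted in AK. The outer product of $\mu p+(1-\mu)p'$ with itself equals

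$$\mu pp^T+(1-\mu)p'p'^T-\mu(1-\mu)(p-p')(p-p')^T.$$

Multiplying by $\widehat y^Ts$, we obtain

$$\frac{\widehat y\widehat y^T}{\widehat y^Ts}=\varphi\gamma\frac{yy^T}{y^Ts}+(1-\varphi)(B-P)-\mu(1-\varphi)ww^T. \tag{2.4}$$

## 3. Convergence of the Combined Methods.

**Algorithm 3.1.** Choose $x_1$ and a symmetric positive definite $B_1$. For $k=1,2,\ldots$:

*Step 1.* Stop if $g_k=0$.

*Step 2.* Compute a point (1.2) that satisfies (1.3).

*Step 3.* Choose $\theta_k$, $\tau_k$ and a vector (2.3), and form $B_{k+1}$ by (1.4).

We consider runs that do not stop. The global theorem of AK assumes that

$$(1-\nu_1)\bar\theta_k\le\theta_k\le\nu_2,\qquad \theta_k\tau_k\le1-\nu_3,\qquad \nu_4\le\tau_k\le1, \tag{3.1}$$

$$\widehat y_k^Ts_k\ge\nu_5\,y_k^Ts_k, \tag{3.2}$$

where $\bar\theta_k=1/(1-b_kh_k)$ and the $\nu_i$ are positive constants. We may take $\nu_1,\nu_3<1$. If $b_kh_k=1$, then $w_k=0$ and $\theta_k$ has no effect, so we set $\theta_k=0$ and impose no bounds on it.

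Define

$$\eta_k=\theta_k\mu_k^2,\qquad \beta_k=\frac{\min(\eta_k,\tau_k\eta_k)-\mu_k(1-\varphi_k)}{\varphi_k}.$$

In place of (3.1) we shall need only

$$1+\eta_k(b_kh_k-1)\ge\nu_1,\qquad \beta_k\le1-\nu_3,\qquad \nu_4\le\tau_k\le1. \tag{3.3}$$

Condition (3.1) implies (3.3). Indeed, the first inequality follows from $\mu^2\le1$. For the second, $\tau\eta\le(1-\nu_3)\mu$ gives $\varphi\beta\le\mu(\varphi-\nu_3)\le\varphi(1-\nu_3)$.

The following lemma shows that $\beta$ acts as the Broyden parameter of the combined update. Its determinant formula is standard.

**Lemma 3.1.** *Let $B$ be positive definite, let $y^Ts>0$, and let (3.3) hold. Then $B_+$ is positive definite,*

$$\det B_+=\tau^{n-1}\left[1+\eta(bh-1)\right]\frac{\widehat y^Ts}{s^TBs}\,\det B, \tag{3.4}$$

*and*

$$B_+\preceq(1-\varphi)B+\varphi U,\qquad U=P+\beta ww^T+\gamma\frac{yy^T}{y^Ts}. \tag{3.5}$$

*Equality holds in (3.5) when $\tau=1$.*

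*Proof.* Choose $Z$ with $Z^TBZ=I$ and with first column parallel to $s$. Then $Z^Tw=(0,\widetilde w)$ with $\|\widetilde w\|^2=bh-1$, and

$$Z^T(P+\eta ww^T)Z=\operatorname{diag}(0,A),\qquad A=I_{n-1}+\eta\widetilde w\widetilde w^T.$$

By (3.3), $A$ is positive definite. The leading entry of $Z^TB_+Z$ is $\widehat y^Ts/s^TBs>0$, and its Schur complement is $\tau A$. This proves positive definiteness and (3.4).

Both $P$ and $P+\eta ww^T$ are positive semidefinite, and $\tau\le1$. Hence $\tau(P+\eta ww^T)\preceq P+\min(\eta,\tau\eta)ww^T$. Adding (2.4) gives (3.5). ∎

The assumptions on $f$ are those of AK.

**Assumption 3.2.** *The function $f$ is of class $C^2$, and the set $\Omega=\{x:f(x)\le f_1\}$ is convex. There are constants $m,M,L>0$ such that $mI\preceq G(x)\preceq MI$ on $\Omega$, and $\|G(x)-G(x_*)\|\le L\|x-x_*\|$ near the minimizer $x_*$.*

The change of variables $x\mapsto G(x_*)^{1/2}x$ preserves the algorithm, the scalars defined above, and Assumption 3.2 (with new constants). We therefore suppose that $G(x_*)=I$. The letters $c$ and $C$ denote positive constants, independent of $k$, whose values may change between occurrences.

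The numbers $F_k=f_k-f(x_*)$ decrease, and uniform convexity gives

$$\tfrac m2\|x_k-x_*\|^2\le F_k\le\tfrac1{2m}\|g_k\|^2. \tag{3.6}$$

At each iteration put

$$u=\frac{s}{\|s\|},\quad q=u^TBu,\quad a=\frac{y^Ts}{\|s\|^2},\quad r=\frac{y}{a\|s\|}-u,\quad v=\sqrt q\left(u-\frac{Bu}{q}\right).$$

With $\Pi=I-uu^T$, direct expansion yields

$$w=v+\sqrt q\,r,\qquad \frac{yy^T}{y^Ts}=a(u+r)(u+r)^T,\qquad P+vv^T=\Pi B\Pi. \tag{3.7}$$

Since $G$ is bounded on $\Omega$, the Lipschitz bound extends to all of $\Omega$ with a larger constant. By (3.6), $\|G-I\|\le C\sqrt{F_k}$ on the segment from $x_k$ to $x_{k+1}$. Moreover,

$$y-s=\int_0^1\left[G(x+\lambda s)-I\right]s\,d\lambda,\qquad t=3\int_0^1(2\lambda-1)\,s^T\left[G(x+\lambda s)-I\right]s\,d\lambda,$$

where the second formula follows on integrating by parts. Consequently

$$m\le a_k\le M,\qquad |a_k-1|+\|r_k\|+|\gamma_k-1|\le C\sqrt{F_k}. \tag{3.8}$$

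**Theorem 3.3.** *Let Assumption 3.2 hold. Let Algorithm 3.1 satisfy (3.2) and either (3.1) or the weaker condition (3.3). Then $\{\|B_k\|\}$ is bounded, $x_k\to x_*$ R-linearly, and $\sum_k\|x_k-x_*\|<\infty$.*

*Proof.* We derive three estimates and then combine them.

*The largest eigenvalue.* By (3.8) we may define

$$\Lambda_1=\max\Big(\|B_1\|,\ 2\sup_k a_k\gamma_k\Big),\qquad \Lambda_{k+1}=\Lambda_k+(q_k/\nu_3+\Lambda_1)\|r_k\|^2.$$

For vectors $z,z'$ and $0<\nu<1$, Cauchy's inequality gives

$$(z+z')(z+z')^T\preceq\frac{zz^T}{1-\nu}+\frac{z'z'^T}{\nu}.$$

Apply this to $w=v+\sqrt q\,r$ with $\nu=\nu_3$, and to $u+r$ with $\nu=1/2$. If $B_k\preceq\Lambda_kI$, then $\beta\le1-\nu_3$ and (3.7) give

$$U\preceq\Pi B\Pi+\Lambda_1uu^T+(q/\nu_3+\Lambda_1)rr^T\preceq\Lambda_{k+1}I,$$

because $\Pi B\Pi+\Lambda_1uu^T\preceq\Lambda_k(\Pi+uu^T)=\Lambda_kI$. By (3.5), induction and (3.8),

$$\|B_k\|\le\Lambda_k,\qquad \Lambda_{k+1}\le\Lambda_k+C(1+q_k)F_k. \tag{3.9}$$

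*The determinant.* Since $q_k\le\Lambda_k$ and $F_k\le F_1$, (3.9) gives $\Lambda_{k+1}\le C\Lambda_k$, and so $\det B_{k+1}\le C^k$. On the other hand, (3.2)–(3.4) give

$$\det B_{k+1}\ge\frac{\nu_1\nu_4^{n-1}\nu_5\,m}{q_k}\det B_k.$$

Hence $q_1\cdots q_k\ge c_0^k$ for some constant $c_0>0$. By the arithmetic-geometric mean inequality,

$$S_k:=\sum_{j=1}^k(q_j-c_0)\ge0\qquad\text{for all }k. \tag{3.10}$$

*The line search.* The gradient $g$ is parallel to $Bu$, and $\|Bu\|^2\le q\|B\|$. Thus (1.3) gives

$$F-F_+\ge\sigma_0(1-\sigma_1)\frac{(g^Ts)^2}{y^Ts}\ge c\,(g^Tu)^2=c\,\frac{q^2\|g\|^2}{\|Bu\|^2}\ge c\,\frac{q\|g\|^2}{\|B\|}.$$

By (3.6), it follows that

$$q_kF_k\le C\Lambda_k(F_k-F_{k+1}). \tag{3.11}$$

*Combination.* Summation by parts and (3.10) show that

$$\sum_{j=1}^k(q_j-c_0)F_j=S_kF_k+\sum_{j=1}^{k-1}S_j(F_j-F_{j+1})\ge0.$$

So $\sum_{j\le k}F_j\le c_0^{-1}\sum_{j\le k}q_jF_j$. Summing (3.9) and using (3.11), we get

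$$\Lambda_{k+1}\le\Lambda_1+C\sum_{j=1}^k\Lambda_j(F_j-F_{j+1}).$$

Induction on $k$ now gives

$$\Lambda_{k+1}\le\Lambda_1\prod_{j=1}^k\left[1+C(F_j-F_{j+1})\right]\le\Lambda_1e^{CF_1}.$$

Thus $\{\|B_k\|\}$ is bounded, and (3.11) becomes $F_{k+1}\le(1-cq_k)F_k\le e^{-cq_k}F_k$. By (3.10), $F_{k+1}\le e^{-cc_0k}F_1$, and (3.6) completes the proof. ∎

For superlinear convergence, AK replace (3.1) by

$$(1-\nu_1)\bar\theta_k\le\eta_k\le\nu_2,\qquad \eta_k\tau_k\le1-\nu_3,\qquad \nu_4\le\tau_k\le1. \tag{3.12}$$

For undamped updates, including all those given by (2.2), we have $\mu_k=1$, so (3.12) implies (3.3). For damped updates we retain (3.3) and also require $\inf_k\varphi_k>0$. These are the two corrections mentioned in Section 1.

The summability condition of AK is unchanged. In our notation it reads

$$\inf_K\sum_{k=1}^K\ell_k>-\infty,\qquad \ell_k=\ln\left\{\tau_k^{n-1}\left[1+\max(\eta_k,0)(b_kh_k-1)\right]\right\}. \tag{3.13}$$

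It remains to specify the negative threshold. Let

$$W_k=w_k^TG(x_*)^{-1}w_k,\qquad D_k=W_k+b_k-1-\ln b_k\ge W_k,$$

and fix $\nu_6\in(0,1)$, as small as desired. For $w_k\ne0$, consider the inequality

$$\eta W_k-\ln\left[1+\eta(b_kh_k-1)\right]\le(1-\nu_6)\varphi_kD_k. \tag{3.14}$$

Its right side is positive. Its left side is convex in $\eta$, vanishes at $0$, and tends to $+\infty$ as $\eta\downarrow\bar\theta_k$. Its nonpositive solutions therefore form an interval $[\xi_k,0]$ with $\bar\theta_k<\xi_k<0$, and this defines $\xi_k$.

**Theorem 3.4.** *In addition to the hypotheses of Theorem 3.3, suppose that (3.13) holds, that $\theta_k\mu_k^2\ge\xi_k$ whenever $w_k\neq0$, and that $\inf_k\varphi_k>0$. Let the line search take $\alpha_k=1$ whenever this value is acceptable. Then $x_k\to x_*$ q-superlinearly, $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ are bounded, and $b_k\to1$, $h_k\to1$.*

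*Proof.* We use the function $\psi(B)=\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal (1989). Put $\epsilon_k=\sqrt{F_k}$. By Theorem 3.3, $\sum\epsilon_k<\infty$ and $B_k$ is bounded.

The last identity in (3.7) gives $0\le\operatorname{tr}P=\operatorname{tr}B-q-\|v\|^2$, so $q$ and $v$ are bounded. Then (3.7) and (3.8) yield

$$q=ab=b+O(\epsilon),\qquad \|v\|^2=W+O(\epsilon),\qquad \gamma\|y\|^2/y^Ts=1+O(\epsilon).$$

Taking traces in (3.5), we obtain

$$\operatorname{tr}B_+\le\operatorname{tr}B+\varphi(1-b-W+\beta W)+C\epsilon.$$

The positive numbers $\gamma_k$ tend to 1, so $\ln\gamma=O(\epsilon)$ by (3.8). Concavity of the logarithm gives

$$\ln\frac{\widehat y^Ts}{s^TBs}=\ln\left(\varphi\frac\gamma b+1-\varphi\right)\ge-\varphi\ln b-C\epsilon.$$

These two inequalities and (3.4) imply

$$\psi(B_+)\le\psi(B)-\varphi D+E+C\epsilon,\qquad E=\varphi\beta W-\ln\left\{\tau^{n-1}[1+\eta(bh-1)]\right\}.$$

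Let $\nu=\min(\nu_3,\nu_6)$. Then $E\le(1-\nu)\varphi D-\ell$. For $\eta\ge0$ this follows from $\beta\le1-\nu_3$ and $0\le W\le D$. For $\eta<0$ it follows from $\varphi\beta\le\eta$ and (3.14). Summing over the iterations and using (3.13), we find

$$\psi(B_{k+1})+\nu\sum_{j=1}^k\varphi_jD_j\le C.$$

Now $\psi(B)$ is the sum of the positive numbers $\lambda-\ln\lambda$ over the eigenvalues $\lambda$ of $B$. Hence $\{\|B_k^{-1}\|\}$ is bounded. Also $D_k\to0$, since $\inf\varphi_k>0$. Therefore $b_k\to1$ and $w_k\to0$, and $b_kh_k-1=w_k^TB_k^{-1}w_k$ gives $h_k\to1$.

We finish with the argument of Dennis and Moré (1974, 1977). We have $q_k\to1$ and $v_k\to0$, and $Bu=qu-\sqrt q\,v$, so $(B_k-I)u_k\to0$. The direction $d=-B^{-1}g$ thus satisfies $g+d=o(\|d\|)$. In particular $\|d\|/\|g\|\to1$, $d\to0$, and $g^Td=-(1+o(1))\|d\|^2$. Taylor's theorem gives

$$f(x)-f(x+d)=\left(\tfrac12+o(1)\right)\|d\|^2,\qquad g(x+d)=o(\|d\|).$$

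Since $\sigma_0<1/2$, the unit step eventually satisfies (1.3), and the strong Wolfe conditions as well. It is then taken, and $\|g_{k+1}\|=o(\|g_k\|)$. Finally, $m\|x-x_*\|\le\|g(x)\|\le M\|x-x_*\|$ on $\Omega$, so the convergence is q-superlinear. ∎

The threshold has a simple interpretation. For $\tau_k=1$, the left side of (3.14) is exactly the amount by which $\psi(B_{k+1})$ exceeds its value at $\theta_k=0$. So every negative parameter that is at least as good as BFGS in the measure $\psi$ is admitted. Example 4.3 shows that $\nu_6$ cannot be taken to be zero.

## 4. Counterexamples.

In this section $f(x)=\frac12\|x\|^2$, so that $y_k=s_k$. We use (2.1) with $\tau_k=1$ and $\alpha_k=1$. Conditions (1.3) then read

$$b_k-\tfrac12\ge\sigma_0b_k,\qquad 1\ge(1-\sigma_1)b_k.$$

For the values $\sigma_0=10^{-4}$ and $\sigma_1=0.9$ used in AK, they hold whenever $2/3\le b_k\le3$. In this range (3.2) holds with $\nu_5=2/3$. Condition (3.13) holds because $\ell_k\ge0$.

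**Example 4.1 (a lower bound on $\varphi_k$ cannot be omitted).** Take $n=1$, $x_1=1$, $B_1=3$, $\theta_k=0$ and $\varphi_k=4^{-k}$. Both (3.3) and (3.12) hold. Since $B_{k+1}-1=(1-\varphi_k)(B_k-1)$ and $\sum\varphi_k=1/3$, we have $2\le b_k=B_k\le3$. Thus $x_{k+1}=(1-1/B_k)x_k\ge x_k/2$, and convergence is only linear.

This correction costs nothing for the practical rule in AK, which has parameters $\sigma_2\in(0,1)$ and $\sigma_3>0$. That rule sets

* $\varphi=\sigma_2/(1-1/b)>\sigma_2$ if $1/b<1-\sigma_2$;
* $\varphi=\sigma_3/(1/b-1)>\sigma_3b$ if $1/b>1+\sigma_3$;
* $\varphi=1$ otherwise.

In the second case (3.2) reads $(1+\sigma_3)b\ge\nu_5$. Hence $\inf\varphi_k>0$ holds automatically.

The other two examples share a construction in $R^2$. Given $q,W>0$, let $z=\sqrt{qW}$ and

$$B=\begin{pmatrix}q&z\\z&q+2W\end{pmatrix},\qquad x=\begin{pmatrix}q\\z\end{pmatrix}.$$

Then $s=(-1,0)^T$, $x_+=(q-1,z)^T$, $b=q$ and $w=(0,\sqrt W)^T$. Choose $\varphi$ and $\theta$ so that

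$$\varphi=\frac{2W}{\|x_+\|^2},\qquad \beta=1+\frac{q-1}{W}.$$

Provided that $\varphi\le1$, the equality case of (3.5) gives

$$B_+=B-\varphi\begin{pmatrix}q-1&z\\z&1-q\end{pmatrix}.$$

The trace is unchanged, and

$$\det B_+-\det B=\varphi\left(2W-\varphi\|x_+\|^2\right)=0.$$

Moreover, $x^TBx=(q+2W)\|x\|^2$ and

$$x_+^TB_+x_+-(q+2W)\|x_+\|^2=(q-1)\left(2W-\varphi\|x_+\|^2\right)=0.$$

So $B$ and $B_+$ have the same two distinct eigenvalues, and the Rayleigh quotients at $x$ and $x_+$ agree. In two dimensions this quotient determines the coordinates of a unit vector in an eigenbasis, up to signs. Hence $(B_+,x_+/\|x_+\|)$ is an orthogonal image of $(B,x/\|x\|)$. The same $\varphi$ and $\theta$ therefore reproduce the step at every iteration, and

$$b_k=q,\qquad \frac{\|x_{k+1}\|^2}{\|x_k\|^2}=\frac{(q-1)^2+qW}{q^2+qW}>0\qquad\text{for all }k.$$

**Example 4.2 (condition (3.12) cannot replace (3.3)).** Take $q=3$ and any $W>0$. Then

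$$\varphi=\frac{2W}{4+3W},\qquad \mu=\frac{2W}{12+5W},\qquad \eta=\varphi\beta+\mu(1-\varphi)=\frac{12+4W}{12+5W}\in(0,1).$$

For instance, $W=1$ gives $\varphi=2/7$, $\theta=68$ and $\eta=16/17$. Every hypothesis of Theorem 3.4 of AK holds, whatever negative value $\xi_k$ has. The damping parameter is constant, and it is the one given by their practical rule with $\sigma_2=2\varphi/3$. Yet $b_k=3$, and convergence is only linear.

As $W$ varies, $\beta=1+2/W$ takes every value greater than 1. So the bound on $\beta_k$ in our Theorem 3.4 cannot be raised to any constant above 1.

**Example 4.3 ($\nu_6$ must be positive).** Take $q=2/3$ and $W=1/12$. Then $\varphi=1$, $\theta=-3$ and $bh-1=1/9$, so this is an unmodified Broyden method satisfying (3.1). With $\nu_6=0$, both sides of (3.14) equal $-1/4-\ln(2/3)$. Again convergence is only linear.

## 5. Conclusion.

Under Assumption 3.2, the global theorem for the combined class follows from three elementary estimates, (3.9)–(3.11), which bound $B_k$ directly. Once $B_k$ is bounded, the superlinear analysis reduces to the quadratic calculation with a summable error. For damped updates, the quantity to keep below 1 is $\beta_k$ rather than $\tau_k\theta_k\mu_k^2$.

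Two questions are not settled here. The first is the remark in AK that R-linear convergence survives for damped updates under (3.12) in place of (3.1). The second is the endpoint $\beta_k=1$, which includes DFP. For DFP, Liu, Wang, Wen, Yuan and Zhang (2026) show that convergence can fail with a Hölder continuous Hessian, and prove it in two dimensions with a locally Lipschitz Hessian.
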